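# A Simpler Proof that Place Bisimilarity is Decidable on Finite Petri Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gorrieri proved that place bisimilarity $\sim_p$ is decidable on finite Place/Transition nets. His proof characterizes place bisimulations by two auxiliary conditions on transitions, and tests these conditions on every relation between places. We show that no characterization is needed. If a relation violates the definition of place bisimulation, then in a smallest violation each marking has at most as many tokens as the largest pre-set. Hence the definition itself can be tested. The argument removes one pair of tokens and puts it back. Without change, it also decides d-place, i-place and i-d-place bisimilarity on finite nets.

## 1 Introduction

Bisimilarity is the usual criterion for comparing the branching behavior of two systems. On finite Petri nets it is undecidable [10], and so are its standard non-interleaving refinements, up to fully-concurrent bisimilarity [5]. All of these are witnessed by relations on global states, of which a finite net may have infinitely many.

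*Place bisimilarity*, defined by Autant, Belmesk and Schnoebelen [1] after an idea of Olderog [12], has finite witnesses. A relation $R$ on places is lifted, token by token, to a relation $R^\oplus$ on markings. It is a place bisimulation if, in every pair of $R^\oplus$, each move of one side has a suitable answer from the other. There are only finitely many candidates for $R$. The difficulty is that each candidate must be checked against infinitely many pairs of markings.

Decidability was stated in [1], and a polynomial algorithm appeared in [2]. Gorrieri [6] pointed out that this algorithm captures only a finer relation, and he proved the full result. He introduces two finite conditions on transitions and shows that they are necessary and sufficient for $R$ to be a place bisimulation. The same scheme is used for nets with inhibitor arcs [4] and with silent moves [7], and the result is invoked in [8]. We know of no simpler proof in the literature.

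Our contribution is a proof that omits this characterization. Suppose that a transition has no answer at some pair of related markings, and choose the pair as small as possible. If the transition leaves a token unused, remove that token and its partner. The smaller pair provides an answer, which remains valid when the two tokens are restored. So no token is unused, and the pair is no larger than a pre-set.

We keep from [6] the enumeration of all place relations. We also share with it the basic fact that extra tokens never disable a transition, which already underlies the *weak transfer property* of [2, 3] (see also [11]). What changes is that we bound the counterexamples to the definition instead of reformulating it. As a result, one proof covers all four place-based equivalences of [6], where each has its own pair of conditions. It also avoids a flaw in the conditions given there for two of the variants (Example 2).

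Sections 2 and 3 contain only definitions and an example. Section 4 contains the whole proof, which uses no outside result. Section 5 treats the variants, and Section 6 compares the two proofs.

## 2 Petri Nets

We use the notation of [6].

**Definition 1. (Multiset)** For a finite set $S$, let $\mathcal M(S)$ be the set of functions $m:S\to\mathbb N$. Sum $\oplus$, truncated difference $\ominus$ and inclusion $\subseteq$ are taken pointwise. The *size* of $m$ is $|m|=\sum_{s\in S}m(s)$. We write $\theta$ for the empty multiset and identify $s\in S$ with the multiset consisting of one copy of $s$. □

**Definition 2. (P/T net, firing)** A *finite P/T net* $N=(S,A,T)$ consists of finite sets $S$ of places, $A$ of labels and
$$T\subseteq(\mathcal M(S)\setminus\{\theta\})\times A\times\mathcal M(S)$$
of transitions. The components of $t=({}^\bullet t,\,l(t),\,t^\bullet)$ are its *pre-set*, *label* and *post-set*. A *marking* is a multiset over $S$, whose elements, counted with multiplicity, are its *tokens*. If ${}^\bullet t\subseteq m$, then $t$ is *enabled* at $m$, and we write $m[t\rangle m'$ for $m'=(m\ominus{}^\bullet t)\oplus t^\bullet$. □

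By this definition, additional tokens are left untouched by a firing. That is, for every marking $r$,
$$m[t\rangle m' \quad\text{implies}\quad (m\oplus r)\,[t\rangle\,(m'\oplus r). \tag{1}$$

## 3 Place Bisimilarity

Fix a finite P/T net $N=(S,A,T)$. Pairs of markings are added componentwise.

**Definition 3. (Additive closure)** A *place relation* is a set $R\subseteq S\times S$. As in [9], we call its elements *links*. The *additive closure* $R^\oplus$ is the set of all finite sums of links. Repetitions are allowed, and the empty sum is $(\theta,\theta)$. □

Equivalently, as in [6], $R^\oplus$ is the least set that contains $(\theta,\theta)$ and is closed under adding a link. The next definition is also that of [6]; we have only given names to its parts.

**Definition 4. (Place bisimulation)** Let $R$ be a place relation. Transitions $t_1$ and $t_2$ *match at* a pair of markings $(m_1,m_2)$ if

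- (a) $l(t_1)=l(t_2)$, $\;({}^\bullet t_1,{}^\bullet t_2)\in R^\oplus$ and $(t_1^\bullet,t_2^\bullet)\in R^\oplus$;
- (b) $m_1[t_1\rangle m_1'$ and $m_2[t_2\rangle m_2'$, with $(m_1',m_2')\in R^\oplus$.

The pair $(m_1,m_2)$ *fails* if some $t_1$ enabled at $m_1$ matches no $t_2$ at this pair, or some $t_2$ enabled at $m_2$ is matched by no $t_1$ at this pair. The relation $R$ is a *place bisimulation* if no pair in $R^\oplus$ fails.

We write $m_1\sim_p m_2$, and call the two markings *place bisimilar*, if $(m_1,m_2)\in R^\oplus$ for some place bisimulation $R$. □

*Example 1.* Let $p\geq1$. Take two places $s,s'$, the single transition $(p\cdot s,\,a,\,\theta)$, and $R=\{(s,s')\}$. The sum of $k$ links is $(k\cdot s,\,k\cdot s')$, and it fails exactly when $k\geq p$. So a failure may require as many links as there are tokens in a pre-set. □

## 4 Deciding Place Bisimilarity

The only lemma we need says that Example 1 is the worst case.

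**Lemma 1. (Short failures)** *Let $N$ be a finite P/T net whose pre-sets have size at most $p$, and let $R$ be a place relation. If some sum of links fails, then some sum of at most $p$ links fails.*

*Proof.* Take a failing sum $(m_1,m_2)$ with as few summands as possible, and suppose it has more than $p$. By symmetry, assume that $t_1$ is enabled at $m_1$ and has no match at $(m_1,m_2)$.

The tokens that $t_1$ needs come from at most $p$ summands. Drop another summand $(r_1,r_2)$ and call the remaining sum $(u_1,u_2)$. Then $t_1$ is enabled at $u_1$. By minimality $(u_1,u_2)$ does not fail, so $t_1$ matches some $t_2$ there, and the two transitions lead to a pair $(u_1',u_2')\in R^\oplus$.

Now put the summand back. Condition (a) does not depend on the markings. By (1), the same transitions lead from $(m_1,m_2)$ to $(u_1',u_2')\oplus(r_1,r_2)$, which is again a sum of links, so (b) holds too. Thus $t_1$ matches $t_2$ at $(m_1,m_2)$, a contradiction. □

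**Theorem 1. (Decidability of $\sim_p$)** *There is an algorithm that, given a finite P/T net and two markings $m_1,m_2$, decides whether $m_1\sim_p m_2$.*

*Proof.* Given $R$, we can decide whether a pair $(u_1,u_2)$ is in $R^\oplus$ by trying all sums of at most $|u_1|+|u_2|$ links, since every summand of a shortest sum contributes a token. As $T$ is finite, we can then decide whether a given pair fails.

Read off from the net a bound $p$ on the sizes of its pre-sets. By Lemma 1, $m_1\sim_p m_2$ holds exactly when, for one of the finitely many place relations $R$, we have $(m_1,m_2)\in R^\oplus$ and none of the finitely many sums of at most $p$ links fails. □

Like the procedure of [6], this one runs in exponential time. Let $n=|S|$, let $q$ bound the sizes of the post-sets, and put $K=\max\{|m_1|+|m_2|,\,2(p+q)\}$. Every pair tested for membership in $R^\oplus$ has at most $K$ tokens. So every sum we consider is given by at most $n^2$ multiplicities in $\{0,\dots,K\}$. The three nested loops, over relations, sums tested for failure and sums tried for membership, take time $2^{n^2}(K+1)^{2n^2}$ up to a polynomial factor. They use polynomial space, even if markings and transitions are written in binary.

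## 5 The Coarser Variants

Three further equivalences are studied in [6]. Each is obtained by modifying Definitions 3 and 4.

**Definition 5. (D-place, i-place and i-d-place bisimilarity)**

- For *d-place bisimilarity* $\sim_d$, links are taken from $(S\cup\{\theta\})\times(S\cup\{\theta\})$. The set of their finite sums, written $R^\odot$, replaces $R^\oplus$ throughout.
- For *i-place bisimilarity* $\sim_i$, which originates in [2], condition (a) is reduced to $l(t_1)=l(t_2)$.
- For *i-d-place bisimilarity* $\sim_{id}$, both changes are made. □

**Theorem 2. (Decidability of the variants)** *Given a finite P/T net and two markings $m_1,m_2$, each of $m_1\sim_d m_2$, $m_1\sim_i m_2$ and $m_1\sim_{id}m_2$ is decidable.*

*Proof.* The proofs of Lemma 1 and Theorem 1 apply word for word. About links, they use only that these come from a given finite set of pairs of markings. About (a), they use only that it does not depend on the current markings and can be evaluated by comparing labels and testing membership in the closure. □

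Here it matters that we test the definition itself. The conditions of [6, Sect. 5] require every marking related to a pre-set to be a pre-set in turn. This is correct for $\sim_p$, where related markings have equal size. In the version of [6] that we consulted, the requirement is carried over to $\sim_d$, where it is too strong.

*Example 2.* Take two places $s,s'$, the single transition $t=(s,a,\theta)$, and $R=\{(s,s),(\theta,s')\}$. Then
$$R^\odot=\{(i\cdot s,\; i\cdot s\oplus j\cdot s') \mid i,j\in\mathbb N\}.$$
If $i=0$, neither side can move. If $i>0$, then $t$ matches itself. Hence $s\sim_d s\oplus s'$.

However, $s$ is a pre-set and $s\oplus s'$ is not. So the test of [6, Sect. 6.2] rejects every relation whose closure contains this pair. Moreover, $R^\odot$ relates ${}^\bullet t$ to infinitely many markings, so the conditions for $\sim_{id}$ in [6, Sect. 7] are not finite as stated. Only the tests are affected: Theorem 2 confirms both decidability claims. □

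## 6 Conclusion and Future Research

The proof in [6] is already elementary, and ours rests on the same monotonicity (1). The simplification lies in three places.

1. **No second notion.** The earlier proof formulates conditions on transitions in which the reached markings no longer occur. We apply Definition 4 as it stands, to fewer pairs.
2. **No converse implication.** The earlier conditions must be shown necessary, which relies on related markings having equal size. This is the step that breaks in Example 2. A restriction of the definition is automatically necessary.
3. **No reconstruction of the reached pair.** To show its conditions sufficient, the earlier proof cuts the links lying over the pre-sets out of a pairing of the tokens, and inserts a pairing of the post-sets. We add one link to a pair already known to be related. The content of condition (a) plays no part in the argument, which is why the variants need no further work.

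The gain is in the proof and not in speed. When pre-sets are small, the test of [6] for a single relation, which uses bipartite matching, is faster than our exhaustive search.

One could also write Definition 4, for each fixed $R$, as a sentence of Presburger arithmetic. That would hand the unbounded quantification over markings to a much harder theorem, whereas Lemma 1 removes it directly.

We have not treated the extensions to silent moves [7], where an answer is a sequence of transitions, or to inhibitor arcs [4], where (1) is false. It would be worth seeing whether a bound on smallest failures can replace the auxiliary conditions there as well.

## References

1. C. Autant, Z. Belmesk, Ph. Schnoebelen, Strong bisimilarity on nets revisited, in Procs. PARLE'91, LNCS 506, 295–312, Springer, 1991.
2. C. Autant, Ph. Schnoebelen, Place bisimulations in Petri nets, in Procs. Application and Theory of Petri Nets 1992, LNCS 616, 45–61, Springer, 1992.
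3. V.A. Bashkin, I.A. Lomazova, Petri nets and resource bisimulation, *Fundamenta Informaticae* 55(2):101–114, 2003.
4. A. Cesco, R. Gorrieri, A decidable equivalence for a Turing-complete, distributed model of computation, in Procs. MFCS'21, LIPIcs 202, 28:1–28:18, 2021.
5. J. Esparza, Decidability and complexity of Petri net problems: An introduction, in *Lectures on Petri Nets I: Basic Models*, LNCS 1491, 374–428, Springer, 1998.
6. R. Gorrieri, Place bisimilarity is decidable, indeed!, arXiv:2104.01392, first posted 2021.
7. R. Gorrieri, Branching place bisimilarity, arXiv:2305.04222, 2023.
8. R. Gorrieri, I. Lanese, Decidable reversible equivalences for finite Petri nets, arXiv:2506.11517, 2025.
9. R.J. van Glabbeek, Structure preserving bisimilarity, supporting an operational Petri net semantics of CCSP, in *Correct System Design*, LNCS 9360, 99–130, Springer, 2015.
10. P. Jančar, Undecidability of bisimilarity for Petri nets and some related problems, *Theoretical Computer Science* 148(2):281–301, 1995.
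11. I.A. Lomazova, V.A. Bashkin, P. Jančar, Resource bisimilarity in Petri nets is decidable, *Fundamenta Informaticae* 186(1–4):175–194, 2022.
12. E.-R. Olderog, Strong bisimilarity on nets: A new concept for comparing net semantics, in *Linear Time, Branching Time and Partial Order in Logics and Models for Concurrency*, LNCS 354, 549–573, Springer, 1989.
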